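# Proofs of Ownership for Arbitrary Marks, White-Box Thieves and Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Canetti, Goldwasser and Zamir relate provable model ownership to self-correction under three restrictions: the model is a classifier, the thief has only oracle access, and the owner's changes are evasive. Lifting each restriction is one of their open problems.

We prove a dichotomy that lifts all three at once. It holds for every model class, every constraint on the owner's changes, and every convex, efficiently estimable measure of quality, with black-box or white-box thieves. Either the class can be approximately self-corrected against every efficient corruption, or it has a proof of ownership with constant margin for infinitely many security parameters, and never both. The construction uses a random oracle and no obfuscation. Its removal probability is negligible, and the judge can lower its soundness error to any inverse polynomial after the model is released.

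It follows that every noise-stable, nontrivial class of classifiers with independent parameters can be owned, including random sign networks of constant depth. Under a continuity condition we also give an explicit scheme with negligible errors against unbounded thieves. It protects a class that is exactly learnable, so noticeable owner noise changes which models can be owned.

## 1 Introduction

An owner who publishes the weights of a model would like to recognize it later, after someone has fine-tuned, distilled or rewritten it. For which models is this possible?

Canetti, Goldwasser and Zamir [CGZ26] made the question precise. The *owner* turns a model $M$ into a similar model $M'$ and keeps a witness. The *thief* turns $M'$ into another useful model. The *judge* holds the witness and can query the suspect model. It should convict the thief, and it should not convict an independent model even when the witness is forged.

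They identify *self-correction* as the obstacle: a thief who can restore a canonical version of $M$ erases any mark. Their converse concerns classifiers and black-box thieves. It also requires the mark to be *evasive*, meaning that even one known altered input does not help to find another.

These restrictions matter. Append many ignored bits to the input of any classifier. Re-randomizing those bits now removes every evasive mark, although the task has not changed. A useful mark must cover whole families of equivalent inputs, and the right families depend on the task. Paraphrasing creates the same difficulty for generative models, and a thief who reads the code has still more options.

We show that self-correction remains the only obstacle.

> **Main theorem (informal).** Fix any class of models, any constraint on the owner's changes, any convex and efficiently estimable loss, and either kind of access for the thief. Ownership can be proved with constant margin if and only if some efficient, permitted corruption of the models defeats every efficient self-corrector.

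The hard direction starts from a corruption that merely cannot be undone. It produces one polynomial-time scheme that catches all polynomial-time thieves, including those that run much longer than the owner and the judge.

Our definitions differ from those of [CGZ26] in three ways, and neither dichotomy formally contains the other.

- The verdict has a *margin*: it survives changes to a small constant fraction of the evidence.
- The judge takes an *effort* parameter $k$. A forger with $Q$ hash queries succeeds with probability at most $(Q+1)/k$. The marked model does not depend on $k$.
- A self-corrector need only be approximately canonical, with inverse-polynomial probability. We show that this already prevents ownership.

As usual for an asymptotic dichotomy, one alternative holds for all large security parameters and the other for infinitely many.

The theorem reduces the design of a scheme to a lower bound on self-correction. We prove such a bound for all noise-stable classes that no single model approximates. These include learnable classes, which cannot be owned with evasive marks.

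### 1.1 Our techniques

A successful thief need not be a self-corrector. It only has to fool one judge, which it might do by overshooting the mark or covering it with noise.

Our owner therefore attacks her own mark. She repeatedly corrupts $M$, applies a nearly optimal corrector, and compares the result with a canonical model generated independently from $M$. She releases the corruption on which *her attack came closest to succeeding*. The judge measures the suspect's correlation with what that attack failed to erase.

Suppose a thief lowers this correlation with noticeable probability. Mixing a little of its output into the corrected model gives a better attack. Suppose an independent model has high correlation. Mixing it into the canonical model also gives a better attack. Both contradict near-optimality. Because the owner selects her best attempt, even rare successes give a contradiction.

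### 1.2 Connection to Previous Works

**Watermarking of programs.** Obfuscation rules out marks that preserve functionality exactly [BGI+01]. Cohen et al. [CHN+16] allow a few errors and mark specific cryptographic functions against white-box removal. Our theorem covers arbitrary classes, but does not give public extraction.

**Backdoors and general trade-offs.** Backdoors serve as marks in [ABC+18], and Goldwasser et al. [GSVV25] remove them by mapping to canonical models. Głuch et al. [GTNP25] use minimax to show that every task has a watermark, a defense or a transferable attack. Their alternatives can coexist, and their watermark resists only removers smaller than the owner.

**Noticeable noise.** Correlation with added noise underlies spread-spectrum watermarking [CKLS97]. Christ et al. [CGMR24] apply it to the last-layer biases of a language model. They assume a Gaussian posterior, and their guarantee for detection from text assumes that the thief alters only those biases. Recent certified schemes rely on smoothing [QLL+26] or address model extraction [SCG+26]. We place no restriction on the form of the attack.

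**Generative models.** Zhang et al. [ZEF+24] erase output watermarks with a quality-preserving random walk that mixes. Regenerating outputs from a canonical distribution in this way is self-correction in our sense.

**Borrowed tools.** The mixing step is a Frank–Wolfe step [FW56], used in the style of hard-core and regularity lemmas [Imp95, TTV09]. Canonical output with noticeable probability resembles global stability [BLM20], and efficient corruptions follow Lipton [Lip94]. Hashing to prevent forged marks appears in [CMYY98, CGZ26]. Comparison with fresh marks is a Monte Carlo test [Dwa57], used for watermarks in [KTHL24]. Section 5.1 adapts lower bounds for locality-sensitive hashing [OWZ14]. Section 5.2 is inspired by the forward–backward decomposition of reversible processes [LZ88].

**Organization.** Section 2 gives definitions, and Section 3 states the results. Section 4 proves the main theorem. Section 5 treats concrete classes, and Section 6 lists open problems.

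## 2 Proofs of Ownership and Self-Correctors

Algorithms are uniform and run in probabilistic polynomial time in $\lambda\ge2$, unless stated otherwise. The quantities $\varepsilon,\delta,\alpha,\eta$ are constants.

**Models.** A *model* is a randomized circuit that uses fresh coins on each query. For dyadic $t$, the mixture $(1-t)A+tB$ answers each query using $B$ with probability $t$, and using $A$ otherwise. A *class* is a sequence $\mu=(\mu_\lambda)$ of distributions on model descriptions of polynomial length. It need not be samplable, and it may consist of one model for each $\lambda$.

**Similarity.** The owner is constrained by an arbitrary relation $M'\approx M$. The thief is constrained by a threshold $\varepsilon$ on a *loss* $\ell_M(A)\in[0,1]$ with two properties.

- *Convexity:* $\ell_M((1-t)A+tB)\le(1-t)\ell_M(A)+t\ell_M(B)$.
- *Estimability:* given $M$ and queries to $A$, an algorithm computes $\ell_M(A)$ to within $1/\lambda$, except with probability $2^{-\lambda}$.

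Classification error qualifies. So does the expected penalty assigned by an efficient grader of generated text or images, and so does the distance between mean outputs in a bounded, efficient perceptual embedding.

**Access.** A *white-box* algorithm receives the description of $M'$. A *black-box* algorithm queries $M'$ and outputs a circuit that may contain $M'$ gates. We fix either convention and write $C[M']$ for the model produced by an algorithm $C$.

**Probes.** A *probe* $(x,\varphi)$ is an input together with a Boolean circuit on outputs. The response of $A$ is $\Pr[\varphi(A(x))=1]$. A distribution $\nu$ on probes, given by a sampling circuit, turns each model into a vector of responses in $L^2(\nu)$. We write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm.

Mixtures correspond to convex combinations, and $\|A-B\|_\nu\le1$. For deterministic binary classifiers and $\varphi$ the identity, $\|A-B\|_\nu^2$ is the disagreement rate.

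### 2.1 Proofs of ownership

**Definition 2.1 (Scheme).** A scheme is a triple $(\mathcal G,\mathcal W,\mathcal T)$. The setup $\mathcal G$ provides a public parameter $p$, which may be a random oracle. The owner computes $(M',w,\nu)\leftarrow\mathcal W(p,M)$, where $w$ is the witness and the probe distribution $\nu$ is the *evidence*. The judge $\mathcal T^B(p,w,1^k)$ queries a suspect $B$ and accepts or rejects. We require:

- *Quality preservation.* $M'\approx M$ except with negligible probability, uniformly over $M$ in the class.
- *Soundness.* Let $Q,k$ be polynomials and let $B$ be any polynomial-size model fixed before $p$. A non-uniform forger of size $Q$, given $p$, produces a witness accepted by $\mathcal T^B(p,\cdot,1^k)$ with probability at most $(Q+1)/k+\mathrm{negl}(\lambda)$.

Models and probe distributions contain no random-oracle gates. A scheme with negligible soundness error is the special case in which the judge ignores $k$.

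**Definition 2.2 (Unremovability).** For a thief $\mathcal R$ and an *editor* $\mathcal E$, sample $p$ and run

$$(M',w,\nu)\leftarrow\mathcal W(p,M),\qquad A\leftarrow\mathcal R[M'](p),\qquad B\leftarrow\mathcal E(p,M,M',w,\nu,A).$$

The scheme *protects* the sets $(\mathcal P_\lambda)_{\lambda\in\Lambda}$ *with margin* $\eta$ if, for all $\mathcal R,\mathcal E$ and every polynomial $k$,

$$\Pr\big[\ell_M(A)\le\varepsilon+\eta,\ \ \|A-B\|_\nu\le\eta,\ \ \mathcal T^B(p,w,1^k)\text{ rejects}\big]$$

is negligible on $\Lambda$, uniformly over $M\in\mathcal P_\lambda$.

The class is **$\alpha$-ownable** if, for some $\eta>0$ and some infinite $\Lambda$, a scheme protects sets of measure at least $\alpha+\eta$ with margin $\eta$.

Taking $B=A$ gives ordinary unremovability. The editor expresses the margin: small patches do not help, even after the witness is disclosed. For example, a trigger-set scheme whose threshold is passed with a constant gap has a margin, with $\nu$ uniform on the triggers.

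### 2.2 Self-correctors

**Definition 2.3 (Corruption).** A *corruption* is an algorithm $N(M)\to(M',\nu)$ such that $M'\approx M$ except with negligible probability, uniformly over the class.

A corruption chooses both the noisy model and where the corrector will be examined. This is the efficient version of quantifying over all nearby functions and all inputs, as in [BLR93].

**Definition 2.4 (Self-correction).** A *pair* $(C,S)$ consists of a corrector $C$ and a canonicalizer $S$. A *trial* of the pair on $M$ samples, with independent coins,

$$(M',\nu)\leftarrow N(M),\qquad m\leftarrow C[M'],\qquad g\leftarrow S(M).$$

The trial is *$\eta$-successful* if $\ell_M(m)\le\varepsilon+\eta$ and $\|m-g\|_\nu\le\eta$.

The class is **$(1-\alpha)$-self-correctable** if for every corruption $N$ and every $\eta>0$ there are a pair and a constant $c$ with the following property. For all large $\lambda$, on a set of models of measure at least $1-\alpha-\eta$, a trial is $\eta$-successful with probability at least $\lambda^{-c}$.

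Fixing the best coins of $S$ gives one canonical model that depends only on $M$, as in [CGZ26]. For a generative model, success means that the corrected and canonical output distributions nearly agree on the corruption's tests.

## 3 Result Statements: Ownership vs. Self-Correction

Fix a class, a relation $\approx$, a loss, a threshold $\varepsilon$, an access convention, and $\alpha\in[0,1)$. We start with the easy direction.

**Theorem 3.1.** A $(1-\alpha)$-self-correctable class is not $\alpha$-ownable.

*Proof.* Suppose a scheme protects sets $\mathcal P_\lambda$ of measure at least $\alpha+\eta$ with margin $\eta$. Let $N$ simulate $p$, run $\mathcal W$, and output $(M',\nu)$. This is a corruption. Take $(C,S)$ and $c$ for $N$ and $\eta/2$.

For large $\lambda\in\Lambda$, the protected set and the corrected set share a model $M$. Let the thief run $C$, and let the editor output $S(M)$. By unremovability, for every polynomial $k$ the judge accepts $S(M)$ with probability at least $\lambda^{-c}-\mathrm{negl}(\lambda)$.

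The owner with $M$ hardwired is a forger of some polynomial size $Q$. Take $k=2(Q+1)\lambda^c$ and fix the best coins of $S$. The resulting model is independent of $p$ and violates soundness. ∎

Our main result is the converse.

**Theorem 3.2.** A class that is not $(1-\alpha)$-self-correctable is $\alpha$-ownable in the random oracle model.

**Corollary 3.3 (Dichotomy).** Every class is either $(1-\alpha)$-self-correctable or $\alpha$-ownable, and not both.

**Noticeable noise.** Now let the class be $F_\theta$ for uniform $\theta\in\{\pm1\}^n$, where $\lambda\le n\le\mathrm{poly}(\lambda)$ and $F_\theta$ is efficiently constructible from its description $\theta$. For dyadic $\rho\in(0,1)$, a *$\rho$-neighbor* $\theta'$ of $\theta$ flips each coordinate independently with probability $(1-\rho)/2$.

Let $d\le1$ be a pseudometric on models such that $\ell_\theta(A)=d(A,F_\theta)$ is estimable. Let $\approx$ mean distance at most $\delta$. For binary classifiers, $\ell_\theta$ is the error rate under an efficiently samplable input distribution.

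The class is *stable* if for every $\gamma>0$ some $\rho$ gives $\mathbb E\,d(F_\theta,F_{\theta'})\le\gamma$ for all large $\lambda$. It is *$\varepsilon'$-nontrivial* if $\sup_A\Pr_\theta[\ell_\theta(A)\le\varepsilon']$ is negligible.

**Theorem 3.4.** A stable, $\varepsilon'$-nontrivial class of binary classifiers is $\alpha$-ownable against white-box thieves, for all $\alpha<1$, $\delta>0$ and $\varepsilon<\varepsilon'$.

**Corollary 3.5.** Consider fully connected networks of constant depth and odd width $W\in\{\lambda,\lambda+1\}$, with sign activations, uniform $\pm1$ weights, one output, and uniform inputs in $\{\pm1\}^W$. They are $\alpha$-ownable against white-box thieves, for all $\alpha<1$, $\delta>0$ and $\varepsilon<1/2$.

A worst-case form of stability gives a stronger conclusion. The class is *continuous* if for every $\zeta>0$ there is $\xi>0$ such that, for all large $\lambda$, changing at most $\xi n$ parameters moves $F_\theta$ by at most $\zeta$. Put

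$$\varepsilon^*=\liminf_\lambda\ \inf_A\ \mathbb E_\theta\,\ell_\theta(A),$$

the loss achievable without stealing anything.

**Theorem 3.6.** For every continuous class, generative or not, and all $\delta>0$ and $\varepsilon<\varepsilon^*$, there is an explicit random-oracle scheme whose judge ignores $k$. Its soundness error is negligible. So is the probability, including over $\theta$, that a white-box thief outputs a rejected model of loss at most $\varepsilon$. Both bounds hold for all large $\lambda$, against unbounded adversaries making polynomially many oracle queries.

**Corollary 3.7.** Let $F_\theta(x)=\operatorname{sign}\langle\theta,x\rangle$, with $n$ odd and $x$ uniform in $\{\pm1\}^n$. If the owner changes only a negligible fraction of the outputs, a black-box thief defeats every scheme with zero loss. If she may change any constant fraction $\delta>0$, Theorem 3.6 applies for every $\varepsilon<1/2$.

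The bound $1/2$ is optimal, since guessing achieves it. This corollary uses neither margins nor effort, so it answers the question about noticeable noise within the framework of [CGZ26].

## 4 The Proof of Ownership

We prove Theorem 3.2. Fix a corruption $N$ and a constant $\eta\in(0,1]$ for which Definition 2.4 fails. Let $\tau$ be a power of $1/2$ with $16\tau\le\eta^2$, and put $\kappa=\tau^2/2$.

### 4.1 High-Level Overview

The *cost* of a trial is

$$\Phi(m,g)=\|m-g\|_\nu^2+(\ell_M(m)-\varepsilon)_+\ \in[0,2].$$

A trial of cost at most $\eta^2$ is $\eta$-successful.

We first find one pair whose luckiest trials no efficient pair can noticeably improve. The owner releases such a trial. The direction $m-g$ then separates useful stolen models from independent ones. Finally, since a forger may name any "original" $M$, the judge checks that the suspect matches the hashed mark of $M$ and does not match fresh marks of $M$.

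### 4.2 A Nearly Optimal Attack

A *strategy* is a triple $\sigma=(C,S,c)$ with $c\in\mathbb N$. Its *level* on $M$ is

$$e_\sigma(M)=\min\{v:\ \Pr[\Phi\le v]\ge\lambda^{-c}\},$$

where the probability is over a trial of $(C,S)$ on $M$.

**Lemma 4.1.** There are a strategy $\sigma^*$ with level $e$, an infinite set $\Lambda$, and sets $(\mathcal P_\lambda)_{\lambda\in\Lambda}$ of measure at least $\alpha+\eta/2$, such that:

1. $e(M)>\eta^2$ for every $M\in\mathcal P_\lambda$.
2. For every pair, $\Pr[\Phi\le e(M)-\kappa]$ is negligible on $\Lambda$, uniformly over $M\in\mathcal P_\lambda$.

*Proof.* Define the *join* of $(C,S,c)$ and $(C',S',c')$ as follows. Its corrector runs one of $C,C'$ at random. Its canonicalizer independently runs one of $S,S'$ at random. Its exponent is $\max(c,c')+2$. Each original pair is used with probability $1/4\ge\lambda^{-2}$, so the level of the join is at most both original levels.

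There are countably many strategies. Enumerate them, and let $e^j$ be the level of the iterated join of the first $j$. Then $2\ge e^1\ge e^2\ge\dots\ge0$ pointwise.

By the choice of $N$ and $\eta$, for each $j$ there are infinitely many $\lambda$ with

$$\mu_\lambda\{e^j>\eta^2\}>\alpha+\eta. \tag{1}$$

Choose $\lambda_1<\lambda_2<\cdots$ such that (1) holds for $j$ at $\lambda_j$. By monotonicity, it holds for $j$ at every $\lambda_i$ with $i\ge j$. By a diagonal argument, pass to a subsequence $\Lambda$ along which $\mathbb E_{\mu_\lambda}e^j$ converges for every $j$. The limits $v_j$ decrease to some $v_\infty$.

Choose $j_0$ with $v_{j_0}-v_\infty<\kappa\eta/2$. Let $\sigma^*$ be the $j_0$-th join, so $e=e^{j_0}$. For each $j\ge j_0$ and all large $\lambda\in\Lambda$,

$$\mathbb E_{\mu_\lambda}[e-e^j]<\kappa\eta/2. \tag{2}$$

Let $J(\lambda)$ be the largest $j\in[j_0,j_0+\lambda]$ satisfying (2). Then $J(\lambda)\to\infty$ along $\Lambda$. Set

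$$\mathcal P_\lambda=\{M:\ e(M)>\eta^2,\ \ e^{J(\lambda)}(M)>e(M)-\kappa\}.$$

By (1), (2) and Markov's inequality, this set has measure at least $\alpha+\eta/2$, after discarding finitely many $\lambda$. Item 1 holds by definition.

For item 2, fix a pair $(C,S)$ and any $c$. The strategy $\sigma=(C,S,c)$ is among the first $J(\lambda)$ for all large $\lambda\in\Lambda$. Then every $M\in\mathcal P_\lambda$ has $e_\sigma(M)\ge e^{J(\lambda)}(M)>e(M)-\kappa$. This says that $\Pr[\Phi\le e(M)-\kappa]<\lambda^{-c}$. ∎

The strategy $\sigma^*=(C^*,S^*,c^*)$ is a finite object, so the scheme below is uniform. The scheme never needs to recognize $\mathcal P_\lambda$.

### 4.3 The Construction

**The generator $\mathsf{Gen}(M;r)$.** Using coins $r$, run $L=\lambda^{c^*+1}$ independent trials of $(C^*,S^*)$. Estimate each cost to within $2/\lambda$. Return the trial $(M',\nu,m,g)$ with the smallest estimate. This trial defines

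$$u=m-g,\qquad s(A)=\langle A-g,\,u\rangle_\nu .$$

We call $s(A)$ the *score* of $A$. It is the mean of $(\varphi(y_1)-\varphi(y_2))(\varphi(y_3)-\varphi(y_4))$, where $(x,\varphi)\sim\nu$ and $y_1,\dots,y_4$ are independent outputs of $A,g,m,g$ on $x$. Also $\|u\|_\nu^2=s(m)$. Thus scores and costs can be estimated with exponentially small failure probability.

The probability that no trial has cost at most $e(M)$ is at most $(1-\lambda^{-c^*})^L\le\exp(-\lambda)$. So, except with negligible probability, the returned trial satisfies

$$\Phi(m,g)\le e(M)+4/\lambda. \tag{3}$$

**The test $\mathsf{Test}^A(M,r)$.** Recompute $\mathsf{Gen}(M;r)$ and, with fresh coins, estimate $s(A)$ to within $\tau$. Pass if the estimate is at least $3\tau$. Fail on malformed data.

**The setup $\mathcal G$.** Provide a random oracle $H$ with outputs long enough to serve as $r$.

**The owner $\mathcal W$.** Draw $z\in\{0,1\}^\lambda$ and run $\mathsf{Gen}(M;H(M,z))$. Output its $M'$ and $\nu$, with witness $w=(M,z)$.

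**The judge $\mathcal T$.** Draw fresh strings $r_1,\dots,r_k$. Accept $B$ if $\mathsf{Test}^B(M,H(M,z))$ passes and every $\mathsf{Test}^B(M,r_i)$ fails.

**Lemma 4.2.** The scheme preserves quality and is sound.

*Proof.* The released model is one of $L$ outputs of $N$. A union bound gives quality preservation.

Fix a model $B$. For any string $M$, let $\pi_M$ be the probability that $\mathsf{Test}^B(M,r)$ passes for uniform $r$. Let $a(M,r)$ be the judge's acceptance probability on $(M,z)$ given that $H(M,z)=r$. Then

$$\mathbb E_r\,a(M,r)=\pi_M(1-\pi_M)^k\le\frac1{k+1}.$$

With one extra query, we may assume the forger queries its final witness. Its success probability is at most the expected sum of $a(M,H(M,z))$ over its distinct queries. Each new answer is uniform given the past, so this is at most $(Q+1)/(k+1)$. ∎

**Lemma 4.3 (Separation).** Run $\mathsf{Gen}(M;r)$ with uniform $r$. For all algorithms $S'$ and $C'$, run with fresh coins, the following events have negligible probability on $\Lambda$, uniformly over $M\in\mathcal P_\lambda$:

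1. $B\leftarrow S'(M)$ has $s(B)\ge\tau$.
2. $A\leftarrow C'[M']$ has $\ell_M(A)\le\varepsilon+\tau$ and $s(A)\le6\tau$.

*Proof.* In both parts we may assume that (3) holds and that $\lambda$ is large.

*Part 1.* Put $\tilde g=(1-\tau)g+\tau B$. If $s(B)\ge\tau$, then

$$\|m-\tilde g\|_\nu^2=\|u\|_\nu^2-2\tau s(B)+\tau^2\|B-g\|_\nu^2\le\|u\|_\nu^2-\tau^2.$$

Hence $\Phi(m,\tilde g)\le e(M)+4/\lambda-\tau^2\le e(M)-\kappa$.

Let $\tilde S$ run $S^*$ and $S'$ and output this mixture. Attach an independent copy of $B$ to each of the $L$ trials inside $\mathsf{Gen}$. The selection ignores these copies, so the selected trial and its copy have the distribution in the lemma. Each of the $L$ extended trials is a trial of $(C^*,\tilde S)$. By Lemma 4.1 and a union bound, the probability that any of them has cost at most $e(M)-\kappa$ is negligible.

*Part 2.* Put $\tilde m=(1-\tau)m+\tau A$. On the stated event,

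$$\|\tilde m-g\|_\nu^2=(1-\tau)^2\|u\|_\nu^2+2\tau(1-\tau)s(A)+\tau^2\|A-g\|_\nu^2\le(1-\tau)\|u\|_\nu^2+13\tau^2.$$

By convexity of the loss,

$$(\ell_M(\tilde m)-\varepsilon)_+\le(1-\tau)(\ell_M(m)-\varepsilon)_++\tau^2.$$

Add these bounds and use (3) and $e(M)>16\tau$:

$$\Phi(\tilde m,g)\le(1-\tau)e(M)+\frac4\lambda+14\tau^2\le e(M)-2\tau^2+\frac4\lambda\le e(M)-\kappa.$$

Let $\tilde C$ run $C^*$ and $C'$ and output this mixture. It obeys the same access convention. Attach to each of the $L$ trials a fresh run of $C'$ on that trial's marked model. Each extended trial is a trial of $(\tilde C,S^*)$, and we conclude as in Part 1. ∎

**Lemma 4.4.** The scheme protects $(\mathcal P_\lambda)_{\lambda\in\Lambda}$ with margin $\tau$.

*Proof.* Fix $\mathcal R$, $\mathcal E$ and a polynomial $k$. Let $C'$ run $\mathcal R$ with its own lazily sampled oracle. This simulates the thief perfectly unless it queries $(M,z)$. In the simulation, $z$ is independent of the thief's view, so that query has probability at most $\mathrm{poly}(\lambda)2^{-\lambda}$.

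By Lemma 4.3(2), except with negligible probability, $\ell_M(A)\le\varepsilon+\tau$ implies $s(A)>6\tau$. If also $\|A-B\|_\nu\le\tau$, then Cauchy–Schwarz gives $s(B)>5\tau$. So the test on $H(M,z)$ passes.

Next, let $S'(M)$ simulate the oracle, the owner, the thief and the editor, and output $B$. This is an efficient algorithm, and $B$ is independent of each $r_i$. By Lemma 4.3(1), the score of $B$ under $\mathsf{Gen}(M;r_i)$ is below $\tau$ except with negligible probability. By a union bound, all $k$ comparison tests fail except with negligible probability. ∎

Since $\tau\le\eta/2$, the protected sets have measure at least $\alpha+\tau$. This proves Theorem 3.2.

**Remark.** The law of $(M',\nu)$ under $\mathcal W$ is at most $L$ times its law under $N$. Every event that is negligible under $N$ therefore stays negligible. So the dichotomy also holds for distributional constraints on the owner of this form, including evasive difference.

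## 5 Beyond Evasive Marks

### 5.1 Stable Classes

We use the small-set expansion theorem [OD14, §9.5]. If $\theta_1$ is uniform, $\theta_2$ is an $r$-neighbor of it, and $V$ has uniform measure $\mu(V)$, then

$$\Pr[\theta_1,\theta_2\in V]\le\mu(V)^{2/(1+r)}.$$

*Proof of Theorem 3.4.* Put $\gamma=(1-\alpha)/4$, and choose $\rho$ with $\mathbb E\,d(F_\theta,F_{\theta'})\le\gamma\delta/4$. Call $\theta$ *typical* if a $\rho$-neighbor gives a model within $\delta/2$ of $F_\theta$ with probability at least $1/2$. By Markov's inequality, atypical parameters have measure at most $\gamma$.

*The corruption.* Let $N$ draw $\lambda$ neighbors and estimate their distances from $F_\theta$ to within $\delta/4$. It releases the first with estimate at most $3\delta/4$, or $\theta$ itself if there is none. Its probes are random inputs with $\varphi$ the identity. This is a corruption, and for typical $\theta$ the fallback has negligible probability.

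Put $\zeta=(\varepsilon'-\varepsilon)/2$ and $a=(1-\rho^2)/(1+\rho^2)$. Choose $0<\eta\le\min(\gamma,\zeta)$ with

$$1-2\eta>(1-\zeta)^a. \tag{4}$$

By Theorem 3.2, it suffices to show that no $(C,S)$ and $c$ satisfy Definition 2.4 for this $N$ and $\eta$. Suppose some do.

*Correlated parameters give close outputs.* A set of measure at least $2\gamma$ is both typical and corrected. Take a union bound over the $\lambda$ draws of $N$. It follows that for uniform $\theta$ and a single unconditioned neighbor $\theta'$, the trial succeeds with probability at least $\beta=\lambda^{-c-2}$, for large $\lambda$.

Fix coins of $C$ and $S$ that preserve this bound, and call their outputs $A_{\theta'}$ and $G_\theta$. Identify a classifier with the function $x\mapsto\Pr[A(x)=1]$, so that $\ell_\theta(A)=\|A-F_\theta\|_1$. Success implies $\|A_{\theta'}-G_\theta\|_1\le\eta$. Define

$$U=\big\{\theta':\ \Pr[\ell_\theta(A_{\theta'})\le\varepsilon+\eta\mid\theta']\ge\beta/2\big\}.$$

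The trial succeeds with $\theta'\in U$ with probability at least $\beta/2$. Take two independent neighbors $\theta_1,\theta_2$ of $\theta$. They are $\rho^2$-neighbors of each other. By Cauchy–Schwarz over $\theta$ and the triangle inequality,

$$\Pr\big[\theta_1,\theta_2\in U,\ \|A_{\theta_1}-A_{\theta_2}\|_1\le2\eta\big]\ge\beta^2/4. \tag{5}$$

*Independent parameters do not.* For independent uniform $\theta_1,\theta_2$,

$$\Pr\big[\theta_2\in U,\ \|A_{\theta_1}-A_{\theta_2}\|_1\le\zeta\big]\le\mathrm{negl}(\lambda). \tag{6}$$

Indeed, let $\theta$ be a neighbor of $\theta_2$. Given the event in (6), with probability at least $\beta/2$ we have $\ell_\theta(A_{\theta_1})\le\varepsilon+\eta+\zeta\le\varepsilon'$. But $\theta$ is uniform and independent of $\theta_1$, so nontriviality applies.

*The contradiction.* Draw $q=\lceil K\log\lambda\rceil$ independent pairs $(x_i,t_i)$, with $x_i$ a random input and $t_i$ uniform in $[0,1]$. Here $K$ is a constant. Partition $U$ into cells $U_y$ according to the bits $\mathbf 1[A_{\theta'}(x_i)\ge t_i]$. Two parameters whose models are at distance $D$ share a cell with probability $(1-D)^q$.

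Apply (5), small-set expansion, Jensen's inequality and (6), in that order:

$$\frac{\beta^2}4(1-2\eta)^q\le\mathbb E\sum_y\mu(U_y)^{1+a}\le\Big(\mathbb E\sum_y\mu(U_y)^2\Big)^a\le\big((1-\zeta)^q+\mathrm{negl}(\lambda)\big)^a.$$

For large $\lambda$ the last expression is at most $2(1-\zeta)^{aq}$. Thus

$$\left(\frac{1-2\eta}{(1-\zeta)^a}\right)^q\le\frac8{\beta^2}.$$

By (4), this is false for a large enough constant $K$. ∎

### 5.2 Continuous Classes

The judge in this section tests the *direction* of the noise. For an independent suspect, $\theta'$ looks like a noisy copy of $\theta$. For a stolen one, $\theta$ looks like a noisy copy of $\theta'$. No useful model is consistent with both.

*Proof of Theorem 3.6.* By continuity and Hoeffding's inequality, choose $\rho$ so that, for every $\theta$, a neighbor changes the model by at most $\delta$ except with negligible probability. Let $P$ be the operator that averages a function over $\rho$-neighbors. For a model $A$, write $f(\theta)=\ell_\theta(A)$.

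*Two estimates.* Let $\Delta$ be relative Hamming distance. By continuity, for each $\zeta>0$ there is a constant $K$, independent of $A$, such that

$$|f(\theta)-f(\theta')|\le\zeta+K\Delta(\theta,\theta').$$

The function $h(\theta)=\min_{\theta'}\big(f(\theta')+K\Delta(\theta,\theta')\big)$ is $K$-Lipschitz for $\Delta$ and lies within $\zeta$ of $f$. Likewise $P^jh$ is $K$-Lipschitz and lies within $\zeta$ of $P^jf$. Take $\zeta=t/3$ and apply McDiarmid's inequality to $P^jh$. For every constant $t>0$, every $A,j,\theta$, and a neighbor $\theta'$ of $\theta$,

$$\Pr\big[\,|P^jf(\theta')-P^{j+1}f(\theta)|>t\,\big]\le\exp(-\Omega(n)). \tag{7}$$

Also, $j$ noise steps can be coupled with a uniform string at expected relative distance at most $\rho^j$. Hence $|P^jf(\theta)-\mathbb Ef|\le\zeta+K\rho^j$. Put $\gamma=(\varepsilon^*-\varepsilon)/4$. Taking $\zeta=\gamma/2$, choose a constant $J$ such that $|P^{2J}f(\theta)-\mathbb Ef|\le\gamma$ for all $A$ and $\theta$. Then set $t=\gamma/(4J)$.

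*The scheme.* The owner draws $z\in\{0,1\}^\lambda$, samples a neighbor $\theta'$ using the coins $H(\theta,z)$, and releases $F_{\theta'}$. The witness is $(\theta,z)$. The judge recomputes $\theta'$. By sampling parameters and estimating losses, it computes each gap

$$P^{j+1}f(\theta)-P^jf(\theta'),\qquad 1\le j<2J,$$

to within $t$. It accepts if some estimate exceeds $2t$.

*Soundness.* Fix $A$. By (7), each new oracle query produces a gap above $t$ with probability $\exp(-\Omega(n))$, whatever $\theta$ the forger names. Take a union bound over its queries and its final witness.

*Unremovability.* As in Lemma 4.4, up to negligible error the thief's model depends only on $\theta'$ and independent coins. Given these, $\theta$ is a $\rho$-neighbor of $\theta'$. Apply (7) with the roles exchanged. Except with negligible probability,

$$P^jf(\theta)\ge P^{j+1}f(\theta')-t\qquad(0\le j\le2J-2).$$

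If the judge rejects, then $P^{j+1}f(\theta')\ge P^{j+2}f(\theta)-3t$ for the same $j$. Together these give $P^jf(\theta)\ge P^{j+2}f(\theta)-4t$. Chaining over even $j$, for large $\lambda$,

$$f(\theta)\ge P^{2J}f(\theta)-4Jt\ge\mathbb Ef-2\gamma\ge\varepsilon^*-3\gamma>\varepsilon.\qquad∎$$

### 5.3 Majorities and Neural Networks

We use a standard fact. Negating a fixed $\xi$ fraction of $n$ uniform signs, with $n$ odd, changes their majority with probability $O(\sqrt\xi)$. To check it, assume $1/n\le\xi\le1/2$, and let $X,Y$ be the sums of the unchanged and negated signs. The majority changes only if $|X|\le|Y|$. Each value of $X$ has probability $O(n^{-1/2})$, and $\mathbb E|Y|\le\sqrt{\xi n}$.

*Proof of Corollary 3.7.* The fact gives continuity. Each $F_\theta(x)$ is unbiased over $\theta$, so $\varepsilon^*=1/2$.

For the negative part, $\mathbb E_x[x_iF_\theta(x)]=\theta_i\cdot\Theta(n^{-1/2})$. Polynomially many random queries to a negligibly altered model therefore recover $\theta$. The thief outputs $F_\theta$, which is independent of $p$. Soundness prevents the judge from convicting it. ∎

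*Proof of Corollary 3.5.* We verify the two hypotheses of Theorem 3.4.

*Stability.* Suppose the inputs $h,h'$ to a layer of the two networks differ in an expected $\xi$ fraction of positions. For a neuron with weights $v,v'$, the string $(v_ih_i)_i$ is uniform. It is independent of the set of positions where it differs from $(v_i'h_i')_i$. By the fact and Jensen's inequality, the neuron changes with probability $O(\sqrt{\xi+1-\rho})$. After constantly many layers, this bound still tends to $0$ as $\rho\to1$.

*Nontriviality.* Fix $A$. Draw $q=\lceil\log^2\lambda\rceil$ inputs $x_i$ and answers $a_i\leftarrow A(x_i)$ in $\{\pm1\}$. By Hoeffding's inequality, $Z=\frac1q\sum_ia_iF_\theta(x_i)$ estimates $1-2\ell_\theta(A)$ to any constant accuracy, except with negligible probability. It suffices to show that $Z$ exceeds any fixed positive constant with negligible probability.

Except with negligible probability, the inputs have pairwise normalized inner products $O(W^{-1/3})$. Each hidden layer preserves this property. Indeed, take two vectors with normalized inner product $\iota$. A random neuron gives them the same sign exactly when $|X|>|Y|$, where $X,Y$ are independent sums of $(1+\iota)W/2$ and $(1-\iota)W/2$ uniform signs. By Berry–Esseen, this has probability $\frac12+O(|\iota|+W^{-1/2})$. Now apply Hoeffding's inequality to the $W$ independent neurons.

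Condition on the $a_i$ and on such nearly orthogonal inputs $h_i$ to the output neuron. Let $v$ be its weights. The linear map taking $v$ to the values $z_i=a_i\langle v,h_i\rangle/\sqrt W$ has operator norm at most $2$, since its Gram matrix is $I$ plus entries of size $O(W^{-1/3})$.

For a constant $b>0$, bound the sign function from above by

$$\psi(z)=-1+\tfrac2b\big((z+b)_+-z_+\big).$$

Then $Z\le\frac1q\sum_i\psi(z_i)$, and this average has mean $O(b+W^{-1/2})$. It is a difference of two convex, $O(1/(b\sqrt q))$-Lipschitz functions of $v$.

By Talagrand's inequality [Tal95], a convex function of uniform signs with Euclidean Lipschitz constant $K$ deviates from its mean by $t$ with probability $O(\exp(-\Omega(t^2/K^2)))$. Hence $Z\le O(b)$ except with probability $\exp(-\Omega(q))$, which is negligible. Since $b$ is arbitrary, the class is $\varepsilon'$-nontrivial for every $\varepsilon'<1/2$. ∎

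## 6 Discussion and Open Problems

Self-correction characterizes ownership with margin for arbitrary marks, white-box thieves and generative models. The owner's budget determines which classes are self-correctable, and an arbitrarily small constant budget can make a learnable class ownable.

**Fixed judges.** In Theorem 3.2, the judge's work grows with that of the forger it must exclude. Theorem 3.6 avoids this for continuous classes. We do not know whether a fixed polynomial-time judge can always achieve negligible soundness error, or whether the random oracle can be removed.

**Vanishing margins.** Approximate self-correction does not rule out schemes whose margin tends to zero, and we do not characterize those. Our argument can afford only a constant number of improvements to the attack.

**Trained models.** The general scheme depends on a hard corruption and on a nearly optimal attack, whose existence we prove without an efficient way to find it. Its witness also reveals $M$ to the judge. Identifying hard corruptions for models trained on real data remains open. By Theorem 3.2, doing so would establish that those models can be owned.
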